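\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\nnrm}[1]{|\!|\!|#1|\!|\!|}

\title{Short proofs of the formulas for structured stability radii\\ of dissipative Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider dissipative Hamiltonian (DH) systems $\dot x=(J-R)Qx$ in which $J$ and $R$ are perturbed simultaneously. Benner, Mehrmann, Prajapati, and Sharma found formulas for three structured stability radii of such systems. We give short, self-contained proofs of all three. The main observation is that a scaled Householder reflector is a shift followed by a rank-one reduction, so that it preserves semidefiniteness by the Cauchy--Schwarz inequality. This yields the first two formulas from one construction, whether or not $R$ is singular. The third formula follows from the parallelogram law and a completion of squares with explicit optimal parameters. We also correct the optimal perturbation stated for the second radius.
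\end{abstract}

\noindent\textbf{Keywords:} dissipative Hamiltonian system, structured stability radius, eigenvalue backward error, Householder reflector

\smallskip
\noindent\textbf{Mathematics subject classification:} 93D20, 93D09, 65F15

\smallskip
\noindent\textbf{Novelty statement:} The three formulas are due to \cite{BMPS25}. This paper simplifies their proofs as follows.
\begin{itemize}
\item One elementary lemma replaces two mapping theorems, two lemmas on semidefiniteness, and a limiting argument.
\item The formula for the eigenvalue backward error is proved without a duality or convexity theorem. The proof also gives a formula of half the size that involves no resolvent.
\end{itemize}

\section{Introduction}

This paper concerns the robustness of asymptotic stability for \emph{dissipative Hamiltonian (DH) systems}
\begin{equation}\label{eq:DH}
\dot x=(J-R)Qx,\qquad J^*=-J,\quad R\ge 0,\quad Q>0,
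\end{equation}
with $J,R,Q\in\C^{n,n}$. Here $Q$ represents the energy and $R$ the dissipation. Such a system is stable, but it can have eigenvalues on the imaginary axis. A \emph{structured stability radius} is the size of the smallest perturbation, within a prescribed class, that produces such an eigenvalue.

In \cite{MMS16}, these radii were determined for perturbations of one coefficient at a time. In \cite{BGS21}, a lower bound was obtained for joint perturbations of $J$ and $R$. Related distances in the Frobenius norm were treated in \cite{MMW21}, where a single explicit perturbation serves for all coefficients. Exact formulas for joint perturbations in the spectral norm are the main results of Benner, Mehrmann, Prajapati, and Sharma \cite[Theorems~3.1, 3.5, and~3.8]{BMPS25}. Their subsequent work on differential-algebraic systems \cite{BMPS26} builds on the same mapping theorems.

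In \cite{BMPS25}, the first formula is derived from a spectral lemma, two minimal-norm mapping theorems, and a lemma on semidefiniteness, all taken from \cite{BKMS14,MMS16}. The second requires in addition an inertia argument for $R>0$ and a limit $R+\epsilon I\to R$ for singular $R$. For the third, the problem is transformed into the maximization of a Rayleigh quotient on $\C^{2n}$ under two Hermitian constraints. After an indefiniteness condition has been checked, a duality theorem from \cite{BKMS14} is applied.

Our proofs assume none of these results. For the first two formulas we keep the strategy of \cite{BMPS25,MMS16}, which is to fix the eigenvector first. The saving is that a single Cauchy--Schwarz inequality shows that the perturbation of $R$ is both admissible and optimal in the first formula, and admissible in the second. For the third formula we take a different route. We compute the backward error directly on $\C^n$ and read off the optimal parameters from a minimizing vector.

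Section~\ref{sec:prelim} contains the definitions and the mapping lemma. The three formulas are proved in Section~\ref{sec:radii}. Section~\ref{sec:example} shows by an example that the optimal perturbation stated in \cite[Theorem~3.5]{BMPS25} has to be replaced.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $\sigma_{\min}$ for the smallest singular value, and $\lambda_{\max}$ for the largest eigenvalue of a Hermitian matrix. Inequalities between Hermitian matrices refer to the semidefinite order. A quotient whose numerator and denominator both vanish is read as zero. The perturbed system matrix and the size of the perturbation are
\[
\tilde A=(J+\Delta_J-(R+\Delta_R))Q,\qquad
\nnrm{(\Delta_J,\Delta_R)}=\sqrt{\|\Delta_J\|^2+\|\Delta_R\|^2}.
\]

\begin{definition}[\cite{BMPS25}]
For the system \eqref{eq:DH}, let
\begin{align*}
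S&=\{(\Delta_J,\Delta_R)\in(\C^{n,n})^2:\ \Delta_J^*=-\Delta_J,\ \Delta_R^*=\Delta_R\},\\
S_i&=\{(\Delta_J,\Delta_R)\in S:\ R+\Delta_R\ge0\},\\
S_d&=\{(\Delta_J,\Delta_R)\in S_i:\ \Delta_R\le0\}.
\end{align*}
For $T\in\{S_d,S_i,S\}$, the \emph{stability radius} $r^T(J,R)$ is the infimum of $\nnrm{(\Delta_J,\Delta_R)}$ over the pairs in $T$ for which $\tilde A$ has an eigenvalue in $i\R$. The \emph{eigenvalue backward error} $\eta^S(J,R,\lambda)$ is the infimum over the pairs in $S$ for which $\tilde A$ has the eigenvalue $\lambda\in\C$.
\end{definition}

With $y=Qx$, the equation $\tilde Ax=\lambda x$ becomes
\begin{equation}\label{eq:eig}
(\Delta_J-\Delta_R)y=(\lambda Q^{-1}-J+R)y,
\end{equation}
and we scale eigenvectors so that $\|y\|=1$.

All our perturbations come from one formula. For a unit vector $y$, a vector $p$ with $y^*p\in\R$, and $t\ge0$, put
\begin{equation}\label{eq:D}
D_t(y,p):=tI-\frac{ww^*}{y^*w},\qquad w:=p+ty.
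\end{equation}
This matrix is defined if $y^*w\neq0$ or $w=0$. It is then Hermitian, and $D_t(y,p)y=ty-w=-p$.

\begin{lemma}\label{lem:map}
Let $y\in\C^n$ be a unit vector.
\begin{itemize}
\item[a)] If $y^*p\in\R$, then $D(y,p):=D_{\|p\|}(y,p)$ is defined and has norm $\|p\|$.
\item[b)] If $B\ge0$ and $t\ge0$, then $D_t(y,By)$ is defined and $B+D_t(y,By)\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
If $w=0$, then $D_t=tI$ and both claims hold. Let $w\ne0$.

a) For $t=\|p\|$ we have $w^*w=2t\,y^*w$. Thus $D_t=t\,(I-2ww^*/w^*w)$, which is $t$ times a reflector.

b) Here $w=(B+tI)y$. The Cauchy--Schwarz inequality for $B+tI\ge0$ states that $ww^*\le (y^*w)(B+tI)$. Hence $y^*w>0$, and division by $y^*w$ gives the claim.
\end{proof}

The two special cases $t=\|p\|$ and $t=0$ are well known. The first is Householder's construction \cite{Hou58}; see \cite{MMT08} for all Hermitian mappings of minimal norm. The second is Wedderburn's rank-one reduction, which was applied to DH systems in \cite{MMS16}. What we add is that both are instances of \eqref{eq:D}, so that b) also applies to the reflector.

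\begin{remark}\label{rem:H}
The optimal perturbations of $J$ in \cite{BMPS25} are written with a different matrix $\hat H_{(y,p)}$, which we recall only in order to recover that form of the result. For $y,p$ as in a), it equals $py^*$ if $p$ is a multiple of $y$, and otherwise
\[
\hat H_{(y,p)}=\|p\|\,U\begin{bmatrix}c&1\\1&c\end{bmatrix}^{-1}U^*,
\qquad q=\frac p{\|p\|},\quad c=y^*q,\quad U=[\,q\ \ y\,].
\]
In the latter case, $U^*y$ and $U^*q$ are the columns of the matrix being inverted. So $\hat H_{(y,p)}/\|p\|$ interchanges $y$ and $q$, and it vanishes on their orthogonal complement. In both cases, $-\hat H_{(y,p)}$ is Hermitian, maps $y$ to $-p$, and has norm $\|p\|$, just like $D(y,p)$.
\end{remark}

\section{Stability radii under structured perturbations of $J$ and $R$}\label{sec:radii}

For $\omega\in\R$, let $K_\omega:=i\omega Q^{-1}-J$, which is skew-Hermitian. For $\lambda=i\omega$, equation \eqref{eq:eig} reads $(\Delta_J-K_\omega)y=(R+\Delta_R)y$. If $(\Delta_J,\Delta_R)\in S_i$, then multiplying by $y^*$ and taking real parts gives $y^*(R+\Delta_R)y=0$, and hence $(R+\Delta_R)y=0$. On $S_i$, the eigenvalue equation is therefore equivalent to
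\begin{equation}\label{eq:split}
\Delta_Jy=K_\omega y,\qquad \Delta_Ry=-Ry.
\end{equation}
The first equation forces $\|\Delta_J\|\ge\|K_\omega y\|$. By Lemma~\ref{lem:map}\,a), equality holds for the skew-Hermitian solution
\begin{equation}\label{eq:DJ}
\Delta_J=iD(y,iK_\omega y).
\end{equation}
For the first two radii it remains to minimize $\|\Delta_R\|$.

\subsection{The radius $r^{S_d}(J,R)$}

\begin{theorem}[{\cite[Theorem~3.1]{BMPS25}}]\label{thm:d}
Every DH system \eqref{eq:DH} satisfies
\begin{equation}\label{eq:d}
r^{S_d}(J,R)^2=\inf_{\omega\in\R}\ \inf_{x\in\C^n\setminus\{0\}}
\left\{\left(\frac{x^*QR^2Qx}{x^*QRQx}\right)^2+\frac{\|(i\omega I-JQ)x\|^2}{x^*Q^2x}\right\}.
\end{equation}
If $(\hat\omega,\hat x)$ is a minimizer, scaled so that $\hat y=Q\hat x$ is a unit vector, then the radius is attained by
\begin{equation}\label{eq:dopt}
\hat\Delta_J=-i\hat H_{(\hat y,\,iK_{\hat\omega}\hat y)},\qquad
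\hat\Delta_R=-\frac{(R\hat y)(R\hat y)^*}{\hat y^*R\hat y}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\omega$ and a unit vector $y$, and let $D_0=D_0(y,Ry)=-(Ry)(Ry)^*/y^*Ry\le0$. Let $\Delta_R\le0$ be any solution of $\Delta_Ry=-Ry$; the matrix $D_0$ is one of them. Lemma~\ref{lem:map}\,b) with $t=0$, applied to $B=R$ and to $B=-\Delta_R$, gives
\[
R+D_0\ge0\qquad\text{and}\qquad \Delta_R\le D_0\le0 .
\]
So $D_0$ is admissible and has the least norm, namely $\|Ry\|^2/y^*Ry$. Together with \eqref{eq:DJ}, this shows that the least squared size of a pair in $S_d$ satisfying \eqref{eq:split} is
\[
\left(\frac{\|Ry\|^2}{y^*Ry}\right)^2+\|K_\omega y\|^2 .
\]
The infimum over $\omega$ and $y=Qx$ is \eqref{eq:d}. By Remark~\ref{rem:H}, we may replace $D$ in \eqref{eq:DJ} by $-\hat H$, which gives \eqref{eq:dopt}.
\end{proof}

The inequality $\Delta_R\le D_0$ in this proof is the rank-one case of Krein's description of the smallest positive extension of an operator \cite{Kre47}.

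\subsection{The radius $r^{S_i}(J,R)$}

\begin{theorem}[{cf.\ \cite[Theorem~3.5]{BMPS25}}]\label{thm:i}
Every DH system \eqref{eq:DH} satisfies
\begin{equation}\label{eq:i}
r^{S_i}(J,R)=\inf_{\omega\in\R}\sigma_{\min}\big(G(\omega)Q^{-1}\big),
\qquad G(\omega):=\begin{bmatrix}RQ\\ i\omega I-JQ\end{bmatrix}.
\end{equation}
If $\hat\omega$ is a minimizer and $\hat y$ is a unit right singular vector for $\sigma_{\min}(G(\hat\omega)Q^{-1})$, then the radius is attained by $\hat\Delta_J=iD(\hat y,iK_{\hat\omega}\hat y)$ and $\hat\Delta_R=D(\hat y,R\hat y)$.
\end{theorem}

\begin{proof}
Fix $\omega$ and a unit vector $y$. Every solution of $\Delta_Ry=-Ry$ has norm at least $\|Ry\|$. By Lemma~\ref{lem:map}, the solution $D(y,Ry)$ has this norm and satisfies $R+D(y,Ry)\ge0$. Hence the least squared size of a pair in $S_i$ satisfying \eqref{eq:split} is $\|Ry\|^2+\|K_\omega y\|^2=\|G(\omega)Q^{-1}y\|^2$. Now minimize over $y$ and $\omega$.
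\end{proof}

\subsection{The radius $r^{S}(J,R)$}

When $R+\Delta_R$ may be indefinite, equation \eqref{eq:eig} no longer splits. The backward error will instead be given by the minimum in the following lemma.

\begin{lemma}\label{lem:shift}
Let $A\in\C^{n,n}$. Suppose that $f(y):=\|Ay\|^2+|y^*Ay|^2$ takes its minimum $m$ over the unit sphere at $u$, and put $z=u^*Au$. Then
\[
P:=(A+zI)^*(A+zI)-(m+2|z|^2)I\ge0 .
\]
\end{lemma}

\begin{proof}
For unit vectors $y$ and all $\zeta\in\C$, expanding the squares gives
\begin{equation}\label{eq:id}
\|(A+\zeta I)y\|^2+|y^*Ay-\zeta|^2=f(y)+2|\zeta|^2 .
\end{equation}
Take $\zeta=z$ and put $C=A-zI$. By homogeneity,
\begin{equation}\label{eq:P}
y^*Py+\frac{|y^*Cy|^2}{\|y\|^2}\ge0\qquad\text{for all }y\ne0,
\end{equation}
with equality at $u$. Since $u^*Cu=0$, the quotient vanishes to second order at $u$, and differentiation at $u$ gives $Pu=0$.

It remains to show that $w^*Pw\ge0$ for $w\notin\C u$. For $y=w+su$ with $s\in\C$, we have
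\[
y^*Py=w^*Pw,\qquad y^*Cy=w^*Cw+L(s),\qquad L(s):=s\,w^*Cu+\bar s\,u^*Cw .
\]
The real-linear map $L:\C\to\C$ is either onto or has a nonzero kernel. In the first case, choose $s$ with $y^*Cy=0$. In the second, let $s\to\infty$ in the kernel, so that $y^*Cy$ is constant and $\|y\|\to\infty$. In both cases \eqref{eq:P} yields $w^*Pw\ge0$.
\end{proof}

The reduction to two dimensions is in the spirit of the classical proofs of the Toeplitz--Hausdorff theorem, but that theorem is not used.

\begin{theorem}[{\cite[Theorem~3.8]{BMPS25}}]\label{thm:eta}
Let \eqref{eq:DH} be a DH system, and let $\lambda\in\C$ not be an eigenvalue of $(J-R)Q$. With $M=(\lambda I-(J-R)Q)^{-1}$, put $H^{(\lambda)}=[\,I\ \ {-I}\,]^*M^*Q^2M\,[\,I\ \ {-I}\,]$ and
\[
H_0^{(\lambda)}=\begin{bmatrix}QM+M^*Q&-QM\\-M^*Q&0\end{bmatrix},\qquad
H_1^{(\lambda)}=i\begin{bmatrix}0&-M^*Q\\QM&M^*Q-QM\end{bmatrix}.
\]
Then
\begin{equation}\label{eq:eta}
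\eta^S(J,R,\lambda)=\Big(\min_{t_0,t_1\in\R}\lambda_{\max}\big(H^{(\lambda)}+t_0H_0^{(\lambda)}+t_1H_1^{(\lambda)}\big)\Big)^{-1/2}.
\end{equation}
\end{theorem}

\begin{proof}
Write $\eta=\eta^S(J,R,\lambda)$, and let $H(t)$ be the matrix in \eqref{eq:eta}. Put $A=\lambda Q^{-1}-J+R$, and take $f,m,u,z$ from Lemma~\ref{lem:shift}.

We first show that $\eta^2=m/2$. Suppose that a pair in $S$ satisfies \eqref{eq:eig}, and put $a=\Delta_Jy$ and $b=\Delta_Ry$, so that $a-b=Ay$. As $y^*a$ is imaginary and $y^*b$ is real, we have $\|a+b\|\ge|y^*(a+b)|=|y^*(a-b)|$. The parallelogram law gives
\[
2\,\nnrm{(\Delta_J,\Delta_R)}^2\ge2\|a\|^2+2\|b\|^2=\|a-b\|^2+\|a+b\|^2\ge f(y)\ge m .
\]
Conversely, let
\begin{equation}\label{eq:etaopt}
\hat a=\tfrac12(A-\bar zI)u,\quad \hat b=-\tfrac12(A+\bar zI)u,\qquad
\hat\Delta_J=iD(u,i\hat a),\quad \hat\Delta_R=-D(u,\hat b).
\end{equation}
Here $u^*\hat a=i\,\Im z$ and $u^*\hat b=-\Re z$, so Lemma~\ref{lem:map}\,a) applies. Since $\hat a-\hat b=Au$ and $\hat a+\hat b=-\bar zu$, this pair satisfies \eqref{eq:eig} with $y=u$ and gives equality throughout. Thus $\eta^2=m/2$.

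Now $QM=A^{-1}$, and in particular $\eta>0$. For arbitrary $v=\left[\begin{smallmatrix}a\\b\end{smallmatrix}\right]\in\C^{2n}$ and $y=A^{-1}(a-b)$, multiplying out gives
\[
v^*H(t)v=\|y\|^2+2t_0\,\Re(y^*a)+2t_1\,\Im(y^*b).
\]
For $(a,b)=(\hat a,\hat b)$ this equals $1$, while $\|v\|^2=\eta^2$. Hence $\lambda_{\max}(H(t))\ge\eta^{-2}$ for all $t$. To obtain equality, write $z=-s_0+is_1$ with $s_0,s_1\in\R$ and choose $t_j=s_j/\eta^2$. Completing the squares, we find for every $v$ that
\begin{align*}
\|v\|^2-\eta^2\,v^*H(t)v
&=\|a-s_0y\|^2+\|b-is_1y\|^2-(\eta^2+|z|^2)\|y\|^2\\
&\ge\tfrac12\|(A+zI)y\|^2-(\eta^2+|z|^2)\|y\|^2=\tfrac12\,y^*Py\ge0 .
\end{align*}
The first inequality is again the parallelogram law, and the last is Lemma~\ref{lem:shift}. So $\lambda_{\max}(H(t))\le\eta^{-2}$ for this $t$.
\end{proof}

Since $r^S(J,R)=\inf_{\omega\in\R}\eta^S(J,R,i\omega)$ by definition, the third radius follows.

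\begin{corollary}[{cf.\ \cite[Corollary~3.9]{BMPS25}}]
If the DH system \eqref{eq:DH} is asymptotically stable, then
\[
r^S(J,R)=\inf_{\omega\in\R}\Big(\min_{t_0,t_1\in\R}\lambda_{\max}\big(H^{(i\omega)}+t_0H_0^{(i\omega)}+t_1H_1^{(i\omega)}\big)\Big)^{-1/2}.
\]
If $\hat\omega$ is a minimizer, then the pair \eqref{eq:etaopt} for $\lambda=i\hat\omega$ attains the radius.
\end{corollary}

\begin{remark}
The proof of $\eta^2=m/2$ did not use the invertibility of $A=\lambda Q^{-1}-J+R$. Moreover, \eqref{eq:id} with $y=u$ gives $\sigma_{\min}(A+\zeta I)^2\le m+2|\zeta|^2$, and equality holds for $\zeta=z$ by Lemma~\ref{lem:shift}. For every $\lambda\in\C$, we therefore have
\begin{equation}\label{eq:new}
\eta^S(J,R,\lambda)^2=\frac12\min_{\|y\|=1}\big(\|Ay\|^2+|y^*Ay|^2\big)
=\max_{\zeta\in\C}\Big(\frac12\,\sigma_{\min}(A+\zeta I)^2-|\zeta|^2\Big).
\end{equation}
The second equality is analogous to the known identity $\max_{\|y\|=1}(\|Ay\|^2-|y^*Ay|^2)=\min_{\zeta\in\C}\|A-\zeta I\|^2$; see \cite{Pra81}.
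\end{remark}

\section{An example}\label{sec:example}

Besides formula \eqref{eq:i}, the statement of \cite[Theorem~3.5]{BMPS25} asserts that a pair of the form \eqref{eq:dopt} has size $r^{S_i}(J,R)$. This is not the pair used in the proof given there, and the assertion fails in general. For this reason Theorem~\ref{thm:i} names a different pair.

\begin{example}
Let
\[
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad R=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad Q=I .
\]
The characteristic polynomial of $J-R$ is $\lambda^2+\lambda+1$, so the system is asymptotically stable. With $s=\sqrt{4\omega^2+1/4}$, the smallest eigenvalue of
\[
G(\omega)^*G(\omega)=\begin{bmatrix}\omega^2+2&2i\omega\\-2i\omega&\omega^2+1\end{bmatrix}
\]
is $\omega^2+\frac32-s=(\frac s2-1)^2+\frac7{16}$. Hence $r^{S_i}(J,R)=\sqrt7/4$.

Since $R^2=R$, the first term in \eqref{eq:d} equals $1$ unless $Rx=0$. If $Rx=0$, then the first term vanishes and the second equals $1+\omega^2$. Thus $r^{S_d}(J,R)=1$, and every pair of the form \eqref{eq:dopt} has size at least $1>r^{S_i}(J,R)$, whatever $\hat\omega$ and $\hat y$ are.
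\end{example}

\section{Conclusions}

We have proved the three formulas of \cite{BMPS25} by elementary means and without additional hypotheses. The family \eqref{eq:D} supplies optimal perturbations for all three classes, and singular dissipation matrices need no separate treatment. The argument for the backward error also identifies optimal parameters in \eqref{eq:eta} and leads to the smaller problem \eqref{eq:new}. The numerical minimization of these expressions, which is discussed in \cite[Sections~4 and~5]{BMPS25}, has not been considered here.

\begin{thebibliography}{99}

\bibitem{BGS21} M.~K. Baghel, N.~Gillis, and P.~Sharma. Characterization of the dissipative mappings and their application to perturbations of dissipative-Hamiltonian systems. arXiv:2104.01170, 2021.

\bibitem{BMPS25} P.~Benner, V.~Mehrmann, A.~Prajapati, and P.~Sharma. Computation of structured stability radii for Dissipative-Hamiltonian systems. arXiv:2511.14935, 2025.

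\bibitem{BMPS26} P.~Benner, V.~Mehrmann, A.~Prajapati, and P.~Sharma. Characterization of stability radii for robustly asymptotically stable dissipative Hamiltonian differential-algebraic systems. arXiv:2605.13891, 2026.

\bibitem{BKMS14} S.~Bora, M.~Karow, C.~Mehl, and P.~Sharma. Structured eigenvalue backward errors of matrix pencils and polynomials with Hermitian and related structures. \emph{SIAM J. Matrix Anal. Appl.}, 35(2):453--475, 2014.

\bibitem{Hou58} A.~S. Householder. Unitary triangularization of a nonsymmetric matrix. \emph{J. ACM}, 5(4):339--342, 1958.

\bibitem{Kre47} M.~G. Krein. The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications.~I. \emph{Mat. Sbornik}, 20:431--495, 1947.

\bibitem{MMT08} D.~S. Mackey, N.~Mackey, and F.~Tisseur. Structured mapping problems for matrices associated with scalar products. Part~I: Lie and Jordan algebras. \emph{SIAM J. Matrix Anal. Appl.}, 29(4):1389--1410, 2008.

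\bibitem{MMS16} C.~Mehl, V.~Mehrmann, and P.~Sharma. Stability radii for linear Hamiltonian systems with dissipation under structure-preserving perturbations. \emph{SIAM J. Matrix Anal. Appl.}, 37(4):1625--1654, 2016.

\bibitem{MMW21} C.~Mehl, V.~Mehrmann, and M.~Wojtylak. Distance problems for dissipative Hamiltonian systems and related matrix polynomials. \emph{Linear Algebra Appl.}, 623:335--366, 2021. arXiv:2001.08902.

\bibitem{Pra81} S.~Prasanna. The norm of a derivation and the Bj\"orck--Thom\'ee--Istr\u{a}\c{t}escu theorem. \emph{Math. Japon.}, 26:585--588, 1981.

\end{thebibliography}

\end{document}
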